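# Biased Estimators Outperform the Kalman-Like Estimator in Risk-Sensitive Remote Estimation of Autoregressive Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a risk-averse remote estimator should bias its estimate while it hears nothing from the sensor. The sensor observes $x(t+1)=ax(t)+w(t)$, with Gaussian noise of variance $\sigma^2$, and pays $\lambda$ per transmission over a reliable channel. The criterion is the long-run exponential cost, with risk parameter $\gamma$, of transmissions and squared errors. In the risk-neutral problem, the Kalman-like estimator and a symmetric threshold are jointly optimal. We show that risk aversion destroys this property. Let $\theta=2\gamma\sigma^2$. For $0<|a|<2$, the Kalman-like estimator with its best scheduler exceeds the optimal cost by an amount linear in $\lambda$ if and only if $|a|+\sqrt\theta>1$. For $|a|\ge2$ it does so for all but countably many $\gamma$. When $\theta$ exceeds an explicit level, we also solve the joint design problem to leading order in $\lambda$. The solution shifts the current estimate toward one end of the no-transmission interval and predicts from the opposite end. For a random walk with $\theta=2$, the optimal cost per slot is asymptotically $49\lambda/81$, against $54\lambda/81$ for the Kalman-like estimator. The proofs go through a deterministic survival game.

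## I. Introduction

We study the joint design of a scheduler and a remote estimator under a risk-sensitive cost. A sensor observes an autoregressive (AR) process and decides in each slot whether to pay for a transmission. The estimator must produce an estimate in every slot, including the silent ones.

Dutta and Singh [1] introduced the risk-sensitive version of this problem. They fix the *Kalman-like* estimator, which multiplies its previous estimate by $a$ in each silent slot. This makes the scheduling problem even in the error, and they fold it to prove that a symmetric threshold is optimal. They leave joint design for future work.

Our question is whether the symmetry behind this folding survives when the estimator is free. The source is scalar and Gaussian, the distortion is quadratic, and nothing in the model prefers one sign. Nevertheless, the symmetry does not survive.

### A. Risk-Sensitive Estimation During Silence

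Under a symmetric threshold, the conditional law of the error given silence is symmetric and unimodal, so a risk-neutral estimator reports its center. An exponential criterion reweights this law by the cost. When risk aversion is strong enough, the weight moves to the two ends of the no-transmission interval.

The estimator then faces two competing scenarios. A centered estimate compromises between them in every slot. It turns out to be cheaper to favor one scenario now and the other in the next slot.

### B. Literature Review

*Risk-neutral objective:* Lipsa and Martins [2] prove joint optimality of a symmetric threshold and the Kalman-like estimator for scalar Gaussian sources. They use majorization, as do Hajek, Mitzel and Yang [3]. The result has been extended to energy harvesting [4], Markov packet-drop channels [5], and partially observed Gilbert–Elliott channels [6]. Asymmetric designs are known to help when the noise is bimodal [7], or when a second, noisy channel is available [8]. Neither feature is present here.

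*Risk-sensitive objective:* Exponential criteria for linear Gaussian systems, their relation to games, and their breakdown at high risk levels go back to Jacobson [9] and Whittle [10]. The optimal estimator is linear when every observation is received [11], and has a Kalman-type form for the fixed event trigger of [12]. These two works fix the scheduler, whereas [1] fixes the estimator.

*Worst-case objective:* The passage from exponential costs to deterministic games is classical; see [13] for an ergodic, partially observed version. Antunes and Hespanha [14] study $\ell_2$ gains of event-triggered control through a running balance of cost against disturbance energy. The "credit" used below is a balance of this kind. Minimax remote estimation with an instantaneous cost is treated in [15].

We know of no earlier work in which risk aversion alone makes the Kalman-like estimator suboptimal.

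### C. Contributions

There are two main difficulties.

C1) Silence carries information, so a lower bound must cover all schedulers and all history-dependent estimators together.

C2) The first-order effect of a small bias vanishes by symmetry. An improvement requires a coordinated change of the scheduler and of the estimates in several slots.

We obtain the following results.

(1) We determine the large-price cost of the Kalman-like estimator under its best scheduler, for all parameters (Propositions 1 and 3).

(2) We show that above the breakdown point this cost exceeds the optimum by a factor strictly greater than one and at most two (Theorem 1). The exceptions are $a=0$ and, when $|a|\ge2$, at most countably many risk levels.

(3) For high risk levels we find the optimum over all scheduler–estimator pairs to leading order, with an explicit pair that attains it (Theorem 2).

(4) For a random walk, the relative loss of the Kalman-like estimator does not vanish as $\gamma\downarrow0$ (Theorem 3), although it is zero in the risk-neutral problem.

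*Notation:* $r_+=\max(r,0)$, $\|\cdot\|$ is the Euclidean norm, and $1/\infty=0$.

## II. Problem Formulation

### A. System Model

The source evolves as
$$x(t+1)=ax(t)+w(t),\qquad x(0)=0,\tag{1}$$
where the $w(t)$ are i.i.d. $\mathcal N(0,\sigma^2)$. As in [1], the channel state $c(t)\in\{0,1\}$ is a Markov chain independent of the noise, with transition probabilities $p_{01}$ and $p_{10}$.

A *scheduler* chooses $u(t)\in\{0,1\}$ as a Borel function of the source and channel states up to time $t$. The estimator receives $x(t)$ if $u(t)c(t)=1$, and a blank otherwise. An *estimator* chooses $\hat x(t)$ as a Borel function of everything received up to time $t$. Without loss of optimality, $\hat x(t)=x(t)$ at a delivery. We count time $0$ as a delivery. The Kalman-like estimator uses
$$\hat x(t)=a\hat x(t-1)\quad\text{in every silent slot.}\tag{2}$$

Multiplying $x(t)$ and $\hat x(t)$ by $(-1)^t$ changes the sign of $a$ and preserves the cost and the form of (2). We therefore take $a\ge0$.

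### B. Risk-Sensitive Cost

For $\gamma,\lambda>0$, define
$$g(t)=\lambda u(t)+(x(t)-\hat x(t))^2,\qquad C_T=\sum_{t=1}^Tg(t),\qquad J_T=\frac1{\gamma T}\log\mathbb E\,e^{\gamma C_T}.\tag{3}$$
Let $J^\star(\lambda)$ be the infimum of $\limsup_TJ_T$ over all scheduler–estimator pairs. Let $J^K(\lambda)$ be the infimum over schedulers when the estimator is (2). Put
$$\theta=2\gamma\sigma^2,\qquad \mu=1/\theta,\qquad \epsilon=1-\mu(1-a)_+^2,\qquad \gamma_c=\frac{(1-a)_+^2}{2\sigma^2}.$$
Then $\epsilon>0$ if and only if $\gamma>\gamma_c$. We call $\gamma_c$ the *breakdown point*.

Write $w=(w(0),\dots,w(T-1))$. For a fixed channel path,
$$\mathbb E\,e^{\gamma C_T}=(2\pi\sigma^2)^{-T/2}\int_{\mathbb R^T}e^{\gamma(C_T-\mu\|w\|^2)}\,dx(1)\cdots dx(T).\tag{4}$$
Above the breakdown point, a channel with unbounded outages leaves nothing to optimize.

**Lemma 1.** *If $p_{10}>0$, $p_{01}<1$ and $\gamma>\gamma_c$, then every pair has $J_T=\infty$ for all $T>\mu/\epsilon$.*

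*Proof.* With positive probability $c(1)=\dots=c(T)=0$, and then the estimates are constants. The quadratic form $\sum_tx(t)^2-\mu\|w\|^2$ is at least $\epsilon T-\mu>0$ at $x(t)=\max(1,a)^{t-1}$. It is thus not negative definite, and (4) diverges. ∎

From now on the channel is reliable: $c(t)\equiv1$.

## III. Game Formulation

We introduce a deterministic game in Section III-A and solve it for the Kalman-like estimator in Section III-B. Section III-C shows that it governs (3) for large $\lambda$.

### A. Credit and Survival

**Definition 1.** For a *bias sequence* $m=(m_k)_{k\ge1}$ and a *path* $\xi=(\xi_k)_{k\ge0}$ with $\xi_0=0$, let
$$R_n(\xi,m)=n+\mu\sum_{k=1}^n(\xi_k-a\xi_{k-1})^2-\sum_{k=1}^{n-1}(\xi_k-m_k)^2.\tag{5}$$
The *credit* of the path at *level* $N$ is $f_n=N-R_n(\xi,m)$. The path is *alive at $n$* if $f_1,\dots,f_n\ge0$. It *survives* if it is alive at every $n$. Define
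$$N(m)=\inf_\xi\sup_{n\ge1}R_n(\xi,m),\qquad N^K=N(0),\qquad N^\star=\sup_mN(m).$$

The credit satisfies $f_1=N-1-\mu\xi_1^2$ and
$$f_{n+1}=f_n+(\xi_n-m_n)^2-1-\mu(\xi_{n+1}-a\xi_n)^2.\tag{6}$$
The game can be restarted at any time $j$. If $\tilde\xi_k=\xi_{j+k}-a^k\xi_j$ and $\tilde m_k=m_{j+k}-a^k\xi_j$, then for $k\ge1$,
$$f_{j+k}=f_j+(\xi_j-m_j)^2-R_k(\tilde\xi,\tilde m).\tag{7}$$

To connect the game with (3), put $\ell=\lambda/N$ and let $s$ be a delivery time. Write the source, and the estimates that will be used if silence continues, as
$$x(s+k)=a^kx(s)+\sqrt\ell\,\xi_k,\qquad \hat x(s+k)=a^kx(s)+\sqrt\ell\,m_k.$$
For any estimator, $m$ is determined by what was received up to time $s$. For (2), $m=0$. If the next delivery occurs at $s+n$, then
$$\sum_{t=s+1}^{s+n}\big[g(t)-\mu w(t-1)^2\big]=\ell\,(n+f_n).\tag{8}$$

**Lemma 2.** *Fix $m$ and a finite level $N$. The segments $(\xi_1,\dots,\xi_n)$ alive at $n$ form a compact set. The following are equivalent: (i) $N(m)\le N$; (ii) for every $n$, some path is alive at $n$; (iii) some path survives.*

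*Proof.* The set is closed, and it is bounded by induction from (6). Under (i) or (ii), for each $n$ there is a path alive at $n$ at level $N+1/n$. A diagonal subsequence converges coordinatewise to a path that survives at level $N$. Conversely, (iii) implies (i) and (ii) by definition. ∎

### B. Value of the Kalman-Like Estimator

For $\epsilon>0$, define
$$h=\epsilon^{-1/2},\qquad \bar q=1+\mu a(1-a)_+.$$
When $a<1$, let also $\kappa=\mu(1-a)=\bar q-\epsilon$. The identity
$$(\bar q-1)x^2+\mu(y-ax)^2=\kappa y^2+\mu a(y-x)^2$$
then gives, for all real $x,y,\Lambda$,
$$\bar q(\Lambda-x^2)+x^2-1-\mu(y-ax)^2\le\kappa(\Lambda-y^2)-\epsilon(h^2-\Lambda).\tag{9}$$

**Lemma 3.** *Let $\epsilon>0$ and $\Lambda<h^2$. Suppose that every path alive at $n$ satisfies $f_n\le\bar q(\Lambda-(\xi_n-z)^2)$, and that $m_{n+k}=a^kz$ for $k\ge0$. Then no path survives.*

*Proof.* Subtracting $a^kz$ from $\xi_{n+k}$ and $m_{n+k}$ leaves (6) unchanged, so take $z=0$.

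Case i): $a\ge1$. Here $\bar q=h=1$, and (6) gives $f_{n+1}\le\Lambda-1<0$.

Case ii): $a<1$. Put $\Lambda'=\Lambda-\epsilon(h^2-\Lambda)/\kappa$. By (9), every path alive at $n+1$ satisfies
$$0\le f_{n+1}\le\kappa(\Lambda'-\xi_{n+1}^2)\le\bar q(\Lambda'-\xi_{n+1}^2).$$
After finitely many repetitions the parameter $\Lambda$ is negative, and no path is alive. ∎

Define
$$q_1=\mu,\qquad q_{n+1}=\frac{\mu(q_n-1)}{q_n-1+\mu a^2}\quad\text{as long as }q_n>\bar q,\tag{10}$$
and let $\nu$ be the first index with $q_\nu\le\bar q$. All these numbers are positive.

**Proposition 1.** *If $\epsilon\le0$, then $N^K=\infty$. If $\epsilon>0$, then $\nu<\infty$ and $N^K=\nu+q_\nu/\epsilon$.*

*Proof.* If $\epsilon\le0$, then $a<1$ and $\mu\ge(1-a)^{-2}$. The triangle inequality gives
$$(1-a)^2\sum_{k\le n}\xi_k^2\le\sum_{k\le n}(\xi_k-a\xi_{k-1})^2,$$
so $R_n(\xi,0)\ge n$.

Now let $\epsilon>0$. For $n<\nu$,
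$$q_{n+1}y^2=\min_x\big[(q_n-1)x^2+\mu(y-ax)^2\big].$$
The minimizer is $x=\beta_ny$, where $\beta_n=\mu a/(q_n-1+\mu a^2)\in[0,1]$. Trying $x=y/\max(1,a)$ shows that $q_{n+1}\le q_n-\epsilon$, so $\nu$ is finite. By induction,
$$R_n(\xi,0)\ge n+q_n\xi_n^2,\qquad n\le\nu.\tag{11}$$

At a level $N<\nu+q_\nu h^2$, every path alive at $\nu$ thus has $f_\nu\le q_\nu(\Lambda-\xi_\nu^2)\le\bar q(\Lambda-\xi_\nu^2)$, where $\Lambda=(N-\nu)/q_\nu<h^2$. By Lemma 3, none survives.

Conversely, take $\xi_\nu=h$, with $\xi_n=\beta_n\xi_{n+1}$ for $1\le n<\nu$ and $\xi_{n+1}=\max(1,a)\xi_n$ for $n\ge\nu$. This path gives equality in (11). For $n<\nu$ we have $0\le\xi_n\le\xi_{n+1}\le h$, so $R_{n+1}-R_n\ge1-\epsilon\xi_n^2\ge0$. For $n\ge\nu$ we have $R_{n+1}-R_n=1-\epsilon\xi_n^2\le0$. Hence $\sup_nR_n=\nu+q_\nu h^2$. ∎

**Proposition 2.** $N^K\le N^\star\le2N^K$.

*Proof.* We may assume $N^K<\infty$. Let $\xi$ survive against $m=0$ at level $N^K$. Fix any $m$, and let $f_n^\pm$ be the credits of $\pm\xi$ at level $N=2N^K$. Then
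$$f_n^++f_n^-=2N-2R_n(\xi,0)+2\sum_{k<n}m_k^2\ge N.$$
If neither credit is ever negative, a path survives. Otherwise, when one first becomes negative, the other path is alive with credit above $N$. Restart from that path using (7), and repeat. Each round lasts at least one slot, so this builds a surviving path. ∎

### C. The Large-Price Limit

**Lemma 4.** *Let $A\ge0$ and $B\ge\ell$. If a pair satisfies $g(t)\le B$ and $C_T\le\ell T+\mu\|w\|^2+A$ on every sample path, then*
$$J_T\le\ell+\frac{1+\log(1+2\gamma(B-\ell))}{2\gamma}+\frac AT.$$

*Proof.* For $\eta\in(0,1]$ we have $C_T\le(1-\eta)(\ell T+\mu\|w\|^2+A)+\eta BT$. Also $\mathbb E\,e^{\gamma(1-\eta)\mu\|w\|^2}=\eta^{-T/2}$. Choose $\eta=1/(1+2\gamma(B-\ell))$. ∎

**Proposition 3.** *As $\lambda\to\infty$,*
$$\frac{J^K(\lambda)}\lambda\to\rho^K:=\frac1{N^K},\qquad \frac{J^\star(\lambda)}\lambda\to\rho^\star:=\frac1{N^\star}.$$

*Proof.* *Upper bounds.* Fix $m$ and $0<N<N(m)$, and put $\ell=\lambda/N$. After each delivery, use the bias sequence $m$ and transmit at the first $n$ with $f_n<0$.

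By Lemma 2, the silent intervals have length at most some $n_0$, and $g(t)\le B_0\lambda$. Both $n_0$ and $B_0$ are independent of $\lambda$. Summing (8) over the completed intervals gives
$$C_T\le\ell T+\mu\|w\|^2+n_0B_0\lambda.$$
By Lemma 4, $\limsup_TJ_T\le\lambda/N+O(\log\lambda)$. Let $N\uparrow N(m)$. Taking $m=0$, or the supremum over $m$, gives the two upper bounds.

*Lower bounds.* If $\epsilon\le0$, both limits are zero and we are done. Let $\epsilon>0$. Fix any pair and take $N=N^\star$, or fix any pair that uses (2) and take $N=N^K$. Put $\ell=\lambda/N\ge1$ and $\delta=\ell^{-1/2}$.

At each delivery, the current bias sequence satisfies $N(m)\le N$. By Lemma 6 in the Appendix, there is a cube $Q=\prod_{k\le T}[z_k,z_k+1)$, with $z\in\mathbb Z^T$, such that
$$R_n(\xi,m)\le N+L\delta n\quad\text{for all }n\le T,\text{ whenever }\sqrt\ell\,(\xi_1,\dots,\xi_T)\in Q.$$
For each cube this is a closed condition on $m$. Choosing the first suitable cube in a fixed enumeration is therefore a Borel rule.

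Let $G$ be the set of source paths with the following property for every $t\le T$. If $s<t$ is the last delivery before $t$, then $x(t)-a^{t-s}x(s)$ lies in side number $t-s$ of the cube chosen at $s$. Each $x(t)$ is confined to a unit interval determined by the past, so $G$ has Lebesgue measure one.

On $G$, the sum (8) over a completed interval of length $n$ is at least $(\ell-L\sqrt\ell)n$. For the final, incomplete interval, the same bound holds with $\lambda$ subtracted. Restricting (4) to $G$ gives
$$J_T\ge\ell-L\sqrt\ell-\frac{\log(2\pi\sigma^2)}{2\gamma}-\frac\lambda T.$$
This proves both lower bounds. ∎

Both bounds hold for each finite $T$, up to $O(\lambda/T)$. The strict comparisons below therefore also hold for the finite-horizon criterion of [1], once $\lambda$ and $T$ are large.

## IV. Structural Results

By (6), an alive path whose error $e=|\xi_n-m_n|$ is at least $1$ can move to either of the points $a\xi_n\pm D(e)$ and stay alive, where
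$$D(e)=\sqrt{(e^2-1)/\mu}.$$
The function $D$ is increasing and strictly concave. Concavity is what makes it profitable to treat the two extreme paths unequally.

**Theorem 1.** *Let $a>0$ and $\gamma>\gamma_c$. Unless both $a\ge2$ and $q_\nu=1$,*
$$0<\rho^K/2\le\rho^\star<\rho^K.$$
*A strict improvement is achieved by an estimator that departs from (2) in at most two slots of each silent interval.*

Since $1/q_{n+1}=1/\mu+a^2/(q_n-1)$, each $q_n$ is strictly increasing in $\mu$ where it is defined. For fixed $a\ge2$, the excluded values of $\gamma$ are thus at most countable.

*Proof.* By Propositions 1–3 and Lemma 2, it suffices to find such an $m$ against which no path survives at level $N^K$. Set $m_k=0$ for $k<\nu$. By (11), paths alive at $\nu$ satisfy
$$0\le f_\nu\le q_\nu(h^2-\xi_\nu^2).$$

Case i): $0<a<1$. Set $m_\nu=0$ and $n=\nu+1$. By (9), paths alive at $n$ satisfy $0\le f_n\le\kappa(h^2-\xi_n^2)$.

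Now set $m_n=-\eta$ for a small $\eta>0$. With $x=\xi_n\in[-h,h]$ and $y=\xi_{n+1}$,
$$f_{n+1}\le F(x,y):=\kappa(h^2-x^2)+(x+\eta)^2-1-\mu(y-ax)^2.$$
Put $D_\pm=D(h\pm\eta)$ and $r_\pm=ah+D_\pm$. Since $h>1$ and $D(h)=(1-a)h$, strict concavity gives
$$r_++r_-<2h.\tag{12}$$
As $\eta\to0$, we have $r_\pm\to h$ and $\mu D_\pm\to\kappa h$.

We first show that for small $\eta$, all $|x|\le h$ and all $y$,
$$F(x,y)\le2\mu D_+(r_+-y),\qquad F(x,y)\le2\mu D_-(r_-+y).\tag{13}$$
The inequality $(y-ax)^2\ge2D_+(y-ax)-D_+^2$ gives $F(x,y)\le P(x)-2\mu D_+y$, where
$$P(x)=\kappa(h^2-x^2)+(x+\eta)^2-1+2\mu aD_+x+\mu D_+^2.$$
Direct computation gives $P(h)=2\mu D_+r_+$ and
$$P(h)-P(x)=(h-x)\big[(1-\kappa)(h+x)+2\eta+2\mu aD_+\big].$$
The bracket is affine in $x$. At $\eta=0$, it equals $2a\kappa h>0$ at $x=-h$ and $2\epsilon h>0$ at $x=h$. It is therefore positive on $[-h,h]$ for small $|\eta|$. This proves the first bound in (13). Negating $x$, $y$ and $\eta$ proves the second.

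By (13), paths alive at $n+1$ have $y\in[-r_-,r_+]$. We claim that on this interval, for small $\eta$,
$$F(x,y)\le\bar q\,(r_+-y)(r_-+y).\tag{14}$$
Since $\bar q>\kappa$, we can fix $y_0\in(0,h)$ with $\bar q(h+y_0)>2\kappa h$. For $y\ge y_0$ and small $\eta$, we have $\bar q(r_-+y)\ge2\mu D_+$, so (14) follows from (13). The range $y\le-y_0$ is handled in the same way. For $|y|\le y_0$, (9) gives
$$F(x,y)\le\kappa(h^2-y^2)+2h\eta+\eta^2.$$
At $\eta=0$, the right side of (14) exceeds this bound by at least $\epsilon(h^2-y_0^2)>0$. So (14) holds there too for small $\eta$.

By (12) and (14), Lemma 3 applies at time $n+1$ with $z=(r_+-r_-)/2$ and $\Lambda=(r_++r_-)^2/4<h^2$. With $m_{n+1+k}=a^kz$, no path survives.

Case ii): $a\ge1$. Here $h=1$ and $q_\nu\le1$. Set $m_\nu=-\eta$ with $0<\eta<1$, and write $x=\xi_\nu\in[-1,1]$ and $y=\xi_{\nu+1}$. A path alive at $\nu+1$ satisfies
$$0\le f_{\nu+1}\le2\eta x+\eta^2-(1-q_\nu)(1-x^2)-\mu(y-ax)^2.$$
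Hence $x\ge-\eta/2$, and each of $f_{\nu+1}$, $(1-q_\nu)(1-x^2)$ and $\mu(y-ax)^2$ is at most $3\eta$.

If $q_\nu<1$, then $x\to1$ and $y\to a$ as $\eta\to0$, uniformly over these paths. Taking $m_{\nu+1}=a$ gives $f_{\nu+2}\le-1+o(1)$.

If $q_\nu=1$ and $a<2$, then $y$ lies within $o(1)$ of $[0,a]$. Taking $m_{\nu+1}=a/2$ gives $f_{\nu+2}\le a^2/4-1+o(1)$.

In either situation, no path is alive at $\nu+2$ when $\eta$ is small. ∎

We next bound what any estimator can achieve. Define
$$\alpha=\min(a,\tfrac12),\qquad b=\alpha(1-\alpha).$$
For $\theta>(1-\alpha)^2$, define $H>0$ by
$$H^{-2}=(1+\mu b)^2-\mu=(1-\mu\alpha^2)\big(1-\mu(1-\alpha)^2\big).$$

**Lemma 5.** *Let $\theta>(1-\alpha)^2$, and fix $m$ and a level. If at some time two alive paths are at least $2H$ apart, then some path survives. Consequently,*
$$\rho^\star\ge1-\frac{\theta}{(\theta+b)^2}.\tag{15}$$

*Proof.* Put $E_\pm=(1\pm\mu b)H$; both are positive. Then
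$$E_++E_-=2H,\qquad E_+^2=1+\mu H^2,\qquad E_-^2=1+\mu(1-2\alpha)^2H^2.$$
Thus $D(E_+)=H$ and $D(E_-)=(1-2\alpha)H$.

Let $e_1\ge e_2$ be the absolute errors of the two paths, so that $e_1+e_2\ge2H$. We show that the separation can be kept for one more slot.

Case i): $e_1\ge E_+$. The first path has two alive continuations at distance $2D(e_1)\ge2H$.

Case ii): $e_1<E_+$. Then both errors lie in $(E_-,E_+)$. On this interval $D$ lies above its chord, which is increasing. Hence
$$D(e_1)+D(e_2)\ge D(E_+)+D(E_-)=2(1-\alpha)H.$$
Moving the two paths away from each other gives alive continuations at distance at least $2aH+2(1-\alpha)H\ge2H$.

By induction and Lemma 2, some path survives. At level $1+\mu H^2$, both $\xi_1=H$ and $\xi_1=-H$ are alive, whatever $m$ is. So $N^\star\le1+\mu H^2$, which is (15). ∎

The following pair attains this bound at high risk levels.

**Definition 2 (Edge-predicting pair).** Let $\tau=\theta\sqrt\lambda/(\theta+b)$. The sensor and the estimator both keep a center $z(t)$, with $z(1)=0$.

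- If $|x(t)-z(t)|\ge\tau$, the sensor transmits. Then $\hat x(t)=x(t)$ and $z(t+1)=ax(t)$.
- Otherwise the sensor is silent, and
$$\hat x(t)=z(t)-\frac b\theta\,\tau,\qquad z(t+1)=a\,\big(z(t)+\tau\big).$$

**Theorem 2.** *Let $a>0$ and $\theta\ge1+a-b$. That is, let $\theta\ge1+a^2$ if $a\le\frac12$, and $\theta\ge a+\frac34$ if $a\ge\frac12$. Then*
$$\rho^\star=1-\frac{\theta}{(\theta+b)^2}\;<\;\rho^K=1-\frac1{\theta+1-(1-a)_+^2}.$$
*For every $T$ and $\lambda$, the edge-predicting pair satisfies*
$$J_T\le\rho^\star\lambda+\frac{1+\log(1+\tau^2/\sigma^2)}{2\gamma}.\tag{16}$$

*Proof.* Since $\theta>1$, we have $\nu=1$ and $q_1<1$. Proposition 1 gives the value of $\rho^K$, and Theorem 1 gives $\rho^\star<\rho^K$.

Put $\ell=\lambda-\mu\tau^2$, so that $\ell/\lambda$ is the right side of (15). By Lemma 5, it remains to prove (16) with $\ell$ in place of $\rho^\star\lambda$.

Define
$$v(t)=x(t)-z(t),\qquad p(t)=ax(t)-z(t+1),\qquad S(p)=\mu(\tau-|p|)_+^2.$$
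Then $p(0)=0$ and $w(t-1)=v(t)-p(t-1)$. We claim that
$$g(t)-\ell-\mu w(t-1)^2\le S(p(t))-S(p(t-1)).\tag{17}$$

Case i): $u(t)=1$. Here $p(t)=0$ and $g(t)-\ell=\mu\tau^2=S(0)$. Since $|v(t)|\ge\tau$, we also have $\mu w(t-1)^2\ge S(p(t-1))$. This gives (17).

Case ii): $u(t)=0$. Write $v=v(t)=\tau(1-r)$ with $r\in(0,2)$. Then $S(p(t))=\mu\tau^2(1-ar)_+^2$. For every real $p$,
$$\mu(v-p)^2-S(p)\ge\mu(v^2-\tau^2).$$
Indeed, for $|p|\le\tau$ the two sides differ by $2\mu(\tau|p|-vp)\ge0$. For $|p|>\tau$ the left side is nonnegative and the right side is negative.

Using $\lambda=(1+\mu b)^2\tau^2$, and then $\theta-1\ge a-b$, we obtain
$$\begin{aligned}
g(t)-\ell-\mu w(t-1)^2+S(p(t-1))&\le(v+\mu b\tau)^2-\ell+\mu(\tau^2-v^2)\\
&=\mu\tau^2\big[1-2br-(\theta-1)r(2-r)\big]\\
&\le\mu\tau^2\big[1-2ar+(a-b)r^2\big].
\end{aligned}$$
Since $a-b\le a^2$, the last bracket is at most $(1-ar)^2$. This proves (17) when $ar\le1$. If $ar>1$, then $a>\frac12$, and the bracket equals
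$$\big(1-\tfrac r2\big)\big(1-(2a-\tfrac12)r\big)\le0.$$
So (17) holds here as well.

Summing (17) and using $S\le S(0)$ gives $C_T\le\ell T+\mu\|w\|^2$. The error in a silent slot is at most $(1+\mu b)\tau=\sqrt\lambda$, so $g(t)\le\lambda$ always. Finally, $2\gamma(\lambda-\ell)=\tau^2/\sigma^2$. Lemma 4 now gives the required bound. ∎

For $a\ge\frac12$ the optimum in Theorem 2 is $\rho^\star=\big(\frac{4\theta-1}{4\theta+1}\big)^2$, which does not depend on $a$.

**Example.** Let $a=\sigma=\gamma=1$. Then $\rho^\star=49/81$ and $\rho^K=2/3$. In the $k$-th silent slot after a delivery at $s$, the edge-predicting estimate is
$$\hat x(s+k)=x(s)+\frac{8k-9}{9}\sqrt\lambda.$$
It drifts linearly, although the source has no drift.

The gap can be certified at a finite price. Use (2) with any scheduler, and put $d=\sqrt{2\lambda/3}$. Restrict (4) to the paths with $x(t)-\hat x(t-1)\in[d,d+1/d]$ for all $t$. These paths have measure $d^{-T}$.

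On them, a silent slot has $g(t)\ge d^2$ and $|w(t)|\le1/d$. A transmission has $g(t)=\frac32d^2$ and $|w(t)|\le d+1/d$. In both cases $g(t)-\frac12w(t)^2\ge d^2-1-1/(2d^2)$. Hence
$$J^K(\lambda)\ge d^2-1-\frac1{2d^2}-\frac12\log(2\pi d^2).$$
Together with (16), this gives $J^\star(120)<75.4<75.8<J^K(120)$.

**Corollary 1.** *For $0\le a<2$, we have $\rho^\star<\rho^K$ if and only if $a>0$ and $\gamma>\gamma_c$. For $a\ge8/3$ and $\theta=1$, we have $\rho^\star=\rho^K=\frac12$, so Theorem 1 does need an exception for large $a$.*

*Proof.* Sufficiency is Theorem 1. If $\gamma\le\gamma_c$, both rates are zero. If $a=0$ and $\theta>1$, then $\rho^K=1-1/\theta$, which equals the bound (15).

Now let $a\ge8/3$ and $\theta=1$, so that $N^K=2$ and $H=4/3$. Fix $m$; by symmetry assume $m_1\le0$. At level $2$, the segments $(0,0)$ and $(1,a)$ are both alive at time $2$. They end $a\ge2H$ apart. Lemma 5 gives $N^\star\le2$. ∎

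For a random walk, $\gamma_c=0$. We finish by showing that the relative loss persists under arbitrarily slight risk aversion.

**Theorem 3.** *For $a=1$, $\displaystyle\liminf_{\gamma\downarrow0}\rho^K/\rho^\star>1.016$.*

*Proof.* Put $M=\sqrt\mu\to\infty$, and define a small $\omega>0$ by $2\sin(\omega/2)=1/M$. Induction in (10) gives, for $n\le\nu$,
$$q_n=\mu\Big(1-\frac{\sin((n-1)\omega)}{\sin(n\omega)}\Big)=1+\mu\Big(\frac{\sin((n+1)\omega)}{\sin(n\omega)}-1\Big).$$
So $\nu$ is the first $n$ with $(n+\frac12)\omega\ge\pi/2$, and $N^K/M\to\pi/2$. For $j=\lfloor M\arctan2\rfloor$, we have $j<\nu$ eventually, and $q_j/M\to\frac12$.

Fix $\delta>0$, and replace the term $n$ in (5) by $(1+\delta)n$. Rescaling $\xi$ and $m$ shows that this multiplies $N^\star$ by $1+\delta$. In this modified game, take the level $N=1.596M$ and the biases
$$m_k=0\quad(k<j),\qquad m_{j+k}=-\frac14+\frac{3k}{4M}\quad(k\ge0).$$
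We show that no path survives when $M$ is large.

Let $e_n=\xi_n-m_n$ and $W_n=f_n-MU(e_n)$, where
$$U(e)=\begin{cases}0,&e\le-1,\\ \frac13(1+e)^2(2-e),&-1\le e\le\frac12,\\ \frac32\big(\frac54-e\big),&e\ge\frac12.\end{cases}$$
The function $U$ is $\frac32$-Lipschitz, and it is positive exactly on $I=(-1,\frac54)$.

*Initial step.* By (11), a path alive at $j$ has
$$0\le f_j\le N-j-q_j\big(e_j-\tfrac14\big)^2.$$
For large $M$ this forces $|e_j-\frac14|<1$, so $e_j\in I$. The minimum of $U(e)+\frac12(e-\frac14)^2$ on $I$ is $47/96$, attained at $e=-\frac12$. Since $1.596<\arctan2+47/96$, we get $W_j<0$ for large $M$.

*Inductive step.* Suppose a path is alive at $n\ge j$ and $W_n<0$. Then $U(e_n)>0$, so $e_n\in I$. With $s=M(e_{n+1}-e_n)$,
$$W_{n+1}-W_n=e_n^2-1-\delta-\big(s+\tfrac34\big)^2-s\int_0^1U'(e_n+ts/M)\,dt.$$
If $|s|\ge5$, the Lipschitz bound shows that this is at most $-\delta$.

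If $|s|<5$, apply the inequality $-(s+\frac34)^2-sp\le\frac14p^2+\frac34p$ under the integral, with $p=U'$. Define
$$\Phi(e)=e^2-1+\tfrac14U'(e)^2+\tfrac34U'(e).$$
On the three pieces of $U$, the function $\Phi$ equals $e^2-1$, $-\frac14e^2(1-e^2)$ and $e^2-\frac{25}{16}$, respectively. Hence $\Phi\le O(1/M)$ almost everywhere within distance $5/M$ of $I$. It follows that $W_{n+1}-W_n\le-\delta+O(1/M)$, uniformly in the path. (If $s=0$, use a one-sided derivative.)

*Conclusion.* For large $M$, the quantity $W_n$ drops by at least $\delta/2$ in every slot while the path is alive. But an alive path has $W_n\ge-M\max U$, so no path survives. Thus $(1+\delta)N^\star\ge1.596M$ for large $M$. Letting $\delta\downarrow0$ gives
$$\liminf_{\gamma\downarrow0}\frac{N^\star}{N^K}\ge\frac{1.596}{\pi/2}>1.016.\qquad∎$$

## V. Conclusion

We studied joint scheduling and estimation of a scalar Gaussian AR process over a reliable channel under an exponential cost. Above the breakdown point, and apart from the stated exceptions, the Kalman-like estimator loses a fixed fraction of the cost at large transmission prices. The evenness that permits folding in [1] is thus a property of that estimator and does not extend to the joint problem. At high risk levels, a threshold rule with a moving center and a biased estimate is optimal to leading order among all pairs.

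Several questions remain open. For $(1-a)_+^2<\theta<1+a-b$, we have a variational formula and bounds for $\rho^\star$, but no general closed form. We do not know the largest value of $\rho^K/\rho^\star$, or the smallest price at which a bias helps. Channels whose outages last exactly one slot ($p_{01}=1$, $p_{10}>0$) escape Lemma 1 and are not treated here.

## Appendix

**Lemma 6.** *Let $\epsilon>0$. There is a constant $L=L(a,\mu)$ with the following property. For every $m$ there is a path $\xi$ such that*
$$R_n(\xi',m)\le N(m)+L\delta n$$
*for all $n\ge1$, all $\delta\in(0,1]$, and all paths $\xi'$ with $\max_{k\le n}|\xi'_k-\xi_k|\le\delta$.*

*Proof.* Write $d_k=\xi_k-a\xi_{k-1}$ and $e_k=\xi_k-m_k$. Primes and tildes denote the same quantities for $\xi'$ and for $(\tilde\xi,\tilde m)$. The constants $L_1,L_2,L_3$ below depend only on $a$ and $\mu$.

Choose $\zeta\in(0,1)$ with $\mu\zeta^{-2}(1-a)_+^2<1$. Let $K$ be the value of $N^\star$ when $\mu$ is replaced by $\mu/\zeta^2$. Then $N^\star\le K$, and $K<\infty$ by Propositions 1 and 2.

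Given any $\tilde m$, apply Lemma 2 in that game to $\sqrt\zeta\,\tilde m$, and divide the surviving path by $\sqrt\zeta$. This gives a path $\tilde\xi$ with
$$k+\frac\mu\zeta\sum_{i\le k}\tilde d_i^{\,2}-\zeta\sum_{i<k}\tilde e_i^{\,2}\le K\qquad\text{for all }k\ge1.\tag{18}$$

Now take a path that survives against $m$ at level $N(m)$. Let $j$ be the first index with $f_j+e_j^2\ge K$, or $j=\infty$ if there is none. If $j$ is finite, restart at $j$ as in (7), and continue with a path satisfying (18). Call the result $\xi$.

By (6) and the choice of $j$, we have $\mu d_k^2\le K$ for $k\le j$ and $e_k^2\le K$ for $k<j$. Passing to $\xi'$ changes each $d_k$ by at most $(1+a)\delta$ and each $e_k$ by at most $\delta$. Hence
$$f'_n\ge f_n-L_1\delta n\ge-L_1\delta n\qquad\text{for }n\le j.$$

Suppose $j$ is finite. The function $\min(e^2,K)$ is $2\sqrt K$-Lipschitz, and $f_j+\min(e_j^2,K)\ge K$. Therefore
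$$f'_j+(e'_j)^2\ge K-L_2\delta j.$$
For the terms after $j$, use
$$(d+s)^2\le\frac{d^2}\zeta+\frac{s^2}{1-\zeta},\qquad (e+s)^2\ge\zeta e^2-\frac{s^2}{1-\zeta}.$$
Together with (6) and (18), these give
$$f'_{j+k}\ge f'_j+(e'_j)^2-K-L_3\delta k\ge-L_2\delta j-L_3\delta k.$$
Take $L=\max(L_1,L_2,L_3)$. ∎

## References

[1] M. Dutta and R. Singh, "Optimal risk-sensitive scheduling policies for remote estimation of autoregressive Markov processes," arXiv:2403.13898, 2024.

[2] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

[3] B. Hajek, K. Mitzel, and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

[4] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

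[5] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," arXiv:1807.09706, 2018.

[6] M. Dutta, R. Singh, and S. Bhatnagar, "Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel," arXiv:2512.21630, 2025.

[7] A. Molin and S. Hirche, "Event-triggered estimation of linear systems: An iterative algorithm and optimality properties," arXiv:1203.4980, 2012.

[8] X. Gao, E. Akyol, and T. Başar, "On remote estimation with multiple communication channels," arXiv:1804.02609, 2018.

[9] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, no. 2, 1973.

[10] P. Whittle, *Risk-Sensitive Optimal Control*. Wiley, 1990.

[11] J. L. Speyer, C.-H. Fan, and R. N. Banavar, "Optimal stochastic estimation with exponential cost criteria," in *Proc. IEEE Conf. Decision and Control*, 1992.

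[12] J. Huang, D. Shi, and T. Chen, "Robust event-triggered state estimation: A risk-sensitive approach," *Automatica*, vol. 99, 2019.

[13] F. Albertini, P. Dai Pra, and C. Prior, "Small parameter limit for ergodic, discrete-time, partially observed, risk-sensitive control problems," *Math. Control Signals Systems*, vol. 14, 2001.

[14] D. J. Antunes and J. P. Hespanha, "Event-triggered control cannot improve the $\ell_2$ gain of $h_\infty$ optimal periodic control and transmit at a smaller average rate," arXiv:2310.17033, 2023.

[15] M. Gagrani, Y. Ouyang, M. Rasouli, and A. Nayyar, "Worst-case guarantees for remote estimation of an uncertain source," arXiv:1902.03339, 2019.
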